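# The Price of Unobserved Contexts in Logistic and Probit Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual bandits with binary rewards in which the learner knows the distribution of the context but never sees its realization. For linear rewards this costs nothing, because every feature vector can be replaced by its expectation. We show that for logistic and probit rewards the cost is exponential in the dimension $d$. With Gaussian-like contexts, a parameter of constant norm and $K\le e^{\alpha d}$ actions, the minimax regret is $\Theta(\min\{T,\sqrt{KT}\})$, the rate of a learner who ignores the features. For the probit link this happens with exactly Gaussian contexts. On the same instances, revealing each context after the action lowers the regret to $O(d\sqrt T\log T)$. The proof places the codewords of an expander code on the two sheets of a hyperboloid. When features and parameter lie in the unit ball, we take expectations of tensor powers of the features, and show that $d^{\Theta(\log(1/\epsilon))}$ rounds are necessary and sufficient for average regret $\epsilon$ under the logistic link. Among smooth links, only polynomials admit regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

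## I. Introduction

Contextual bandits model repeated decisions in recommendation, advertising and medicine [3]. The learner receives side information, selects an action, and observes the reward of that action alone. The side information is often a forecast or an imprecise measurement, so the learner has only a distribution over the context that will generate the reward.

For linear rewards there is a simple remedy. Kirschner and Krause [2] replace each feature vector by its expectation under the context distribution, which turns the hidden part of the context into zero-mean noise. Lin and Moothedath [1] build a federated algorithm for heterogeneous agents on this transformation. For a single learner it gives regret $\tilde O(d\sqrt T)$ for any number of actions, just as with exact contexts.

Rewards such as clicks and recoveries are binary, and they are usually modeled with a logistic or probit link. With exact contexts these models also admit regret $\tilde O(d\sqrt T)$ [4], [5]. Thus neither hidden contexts nor a nonlinear link is an obstacle alone. To our knowledge, it was not known whether regret polynomial in $d$ remains possible when both are present.

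We show that it does not. The expectation transformation guides both sides of the analysis. Applied to tensor powers of the features, it gives our upper bound. It also says that the learner sees an action only through an average, and our lower bounds design this average to reveal nothing except whether the action is optimal.

Our contributions are these.

- **An exponential lower bound.** For Gaussian-like contexts we determine the minimax regret up to constants for all $K\le e^{\alpha d}$. The features give no advantage in this range (Theorem 4, the main result).
- **An exponential separation.** If the context is revealed after the action, the same instances have regret $O(d\sqrt T\log T)$ (Theorem 1).
- **Matching bounds for bounded features.** The horizon needed for average regret $\epsilon$ is quasi-polynomial. We find its exponent up to a constant factor for the logistic link with parameter norm below $\pi$, and with the sharp constant for the probit link. We also classify the smooth links that admit polynomial regret (Theorem 5).

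Section II reviews earlier work and Section III sets up the model. Section IV gives the algorithm and its analysis, Section V gives the lower bounds, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Bandits with context distributions were introduced in [2] for linear and kernelized rewards, together with a variant in which the context is revealed after the action. The federated linear case was studied in [1]. Eldowa et al. [9] show that, for linear rewards, seeing the realized outcome can help on particular policy sets. For linear rewards, however, both variants have regret polynomial in $d$. In contrast, we separate them by a factor exponential in $d$.

Generalized linear bandits with exact contexts are treated in [4]–[6]. Those analyses use the fact that the mean reward is a monotone function of one linear form. This fails after averaging over a hidden context. Generic methods still apply [7], [8], but their regret grows as $\sqrt K$. We prove that this growth is necessary. Known lower bounds for nonlinear bandits [10]–[12] rely on a link that is nearly flat on the relevant range. Our instances are easy once contexts are revealed, so their difficulty comes from the hidden context.

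We borrow several tools. The algorithm is the optimistic least-squares method of Russo and Van Roy [13]. Tensor expansions of sigmoids appear in [14], and our potential argument follows [15], [16]. The kernel method of [2] could also be run on our tensor features, with a larger confidence radius. The Gaussian–probit formula (2) is classical in measurement-error models [17]. The lower bounds use Tanner codes [18], the spectral distance argument of Sipser and Spielman [19], and Fourier deconvolution as in [20]. The finite-difference step in Theorem 5(a) resembles the universal approximation argument of [21]. The main new step converts the proof of a code's minimum distance into the covariance matrix of a context.

## III. Notations and Problem Formulation

### A. Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices. The standard normal distribution function is $\Phi$. A *link* is a smooth, 1-Lipschitz function $\sigma:\mathbb R\to[0,1]$. The logistic link is $\sigma(u)=1/(1+e^{-u})$ and the probit link is $\sigma=\Phi$. Constants may depend on the link and on the norm bound $S$ below, but never on $d$, $K$ or $T$.

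### B. Problem Formulation

A *menu* consists of an action set $[K]$, a context distribution $\mu$, and features $\phi_{a,c}\in\mathbb R^d$. The learner knows the menu, the link, the horizon $T$ and a bound $S$. The parameter $\theta^\star$ is unknown and satisfies $\|\theta^\star\|\le S$.

In round $t$ the learner selects $a_t\in[K]$. A fresh context $c_t\sim\mu$ is drawn independently, as in [2], and the learner receives

$$y_t\sim\mathrm{Bernoulli}\big(\sigma(\langle\phi_{a_t,c_t},\theta^\star\rangle)\big).$$

In the *hidden* setting it observes only $y_t$. In the *revealed* setting it also observes $c_t$ after acting. The mean rewards and the regret are

$$r_a(\theta)=\mathbb E_{c\sim\mu}\,\sigma(\langle\phi_{a,c},\theta\rangle),\qquad R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a r_a(\theta^\star)-r_{a_t}(\theta^\star)\Big).\tag{1}$$

The benchmark knows $\theta^\star$ and $\mu$, but not $c_t$. We consider two classes of menus.

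**Assumption 1 (class $\mathcal B$, bounded features).** For every $a$, $\|\phi_{a,c}\|\le1$ almost surely.

**Assumption 2 (class $\mathcal G$, Gaussian-like features).** For every $a$ and every $v\in\mathbb R^d$,

$$\mathbb E\langle\phi_{a,c},v\rangle^2\le\|v\|^2,\qquad \mathbb E\langle\phi_{a,c},v\rangle^4\le3\big(\mathbb E\langle\phi_{a,c},v\rangle^2\big)^2 .$$

The class $\mathcal G$ allows every Gaussian law $N(m,\Sigma)$ with $\|m\|^2+\|\Sigma\|\le1$. It also allows such a Gaussian vector multiplied by an arbitrary random sign. In both classes, $r_a$ is 1-Lipschitz.

For a class $\mathcal C$, let $R^\star_{\mathcal C}(T,d,K)$ be the minimax regret in the hidden setting, maximized over the $K$-action menus in $\mathcal C$. Let $R^\star_{\mathcal C}(T,d)$ be its supremum over $K$. The *learning horizon* $T^\star_{\mathcal C}(\epsilon,d)$ is the least $T_0$ such that $R^\star_{\mathcal C}(T,d)\le\epsilon T$ for all $T\ge T_0$.

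For independent standard normal variables $Z,Z'$ and $Q\ge 0$,

$$\mathbb E\,\Phi(x+\sqrt Q\,Z)=\mathbb P(Z'-\sqrt Q\,Z\le x)=\Phi\Big(\frac{x}{\sqrt{1+Q}}\Big).\tag{2}$$

Under the probit link, a feature with law $N(m,\Sigma)$ therefore has mean reward $\Phi\big(\langle m,\theta\rangle/\sqrt{1+\theta^\top\Sigma\theta}\big)$.

## IV. The Proposed Algorithm and Guarantee

### A. Optimistic Least Squares with Context Distributions

The algorithm scores each candidate parameter by its squared prediction error. In the hidden setting the prediction is $p_t(\theta)=r_{a_t}(\theta)$, which averages out the context. In the revealed setting it is $p_t(\theta)=\sigma(\langle\phi_{a_t,c_t},\theta\rangle)$. Unless stated otherwise, $\Theta$ is the ball of radius $S$. We make no claim of computational efficiency.

**Algorithm 1.** Input: $T\ge3$ and a subset $\Theta$ of the radius-$S$ ball that contains $\theta^\star$.

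1. Choose a $(1/T)$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(1+2ST)^d$. Set $B=\log(T|\mathcal N|)$ and $L_0\equiv0$.
2. For $t=1,\dots,T$:
   - Set $\Theta_t=\{\theta\in\mathcal N: L_{t-1}(\theta)\le\min_{\mathcal N}L_{t-1}+17B\}$.
   - Choose $(a_t,\theta_t)$ maximizing $r_a(\theta)$ over $[K]\times\Theta_t$, and play $a_t$.
   - Update $L_t(\theta)=L_{t-1}(\theta)+(y_t-p_t(\theta))^2$.

Note that $1\le B=O(d\log T)$.

**Theorem 1.** *Algorithm 1 has the following guarantees for every $K$.*

*(a) Let contexts be hidden and the menu be in $\mathcal B$. Suppose $\sigma(Su)=\sum_{j\ge0}b_ju^j$ on $[-1,1]$ with $A=\sum_{j\ge1}|b_j|<\infty$. Put $\rho_k=\sum_{j>k}|b_j|$ and $D_k=\binom{d+k}{k}$. For every $k\ge1$,*

$$R(T)\le3+13\sqrt{B\,D_k\,T\log(1+A^2T)}+13\rho_kT.$$

*(b) Let contexts be revealed, the menu be in $\mathcal B$ or $\mathcal G$, and the link be logistic or probit. Then $R(T)=O(d\sqrt T\log T)$.*

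*(c) Let contexts be hidden, the link be probit, and the menu be in $\mathcal G$ with Gaussian features. Suppose all mean rewards are known to be at most $1/2-\gamma$ for a constant $\gamma>0$, and restrict $\Theta$ accordingly. Then $R(T)=O(d^{3/2}\sqrt T\log T)$.*

In part (a), the truncation error $\rho_k$ is not multiplied by $\sqrt{D_k}$, as it would be if it were treated as misspecification. Part (c) explains why our hard Gaussian instances will have mean rewards on both sides of $1/2$.

### B. Regret Analysis

Let $\mathcal F_{t-1}$ be the history up to and including the choice of $a_t$. Define

$$\ell_t(\theta)=\mathbb E\big[(p_t(\theta)-p_t(\theta^\star))^2\mid\mathcal F_{t-1}\big].$$

Fix $\theta^\circ\in\mathcal N$ within distance $1/T$ of $\theta^\star$. The first lemma provides a good event. The second converts small past errors into small future errors.

**Lemma 2.** *With probability at least $1-2/T$, for all $t\le T$ we have $\theta^\circ\in\Theta_t$ and $\sum_{s<t}\ell_s(\theta_t)\le68B$.*

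**Lemma 3.** *Let $H_1,\dots,H_T$ be positive semidefinite operators of finite rank and let $\beta\ge1$. If vectors $\xi_t$ satisfy $\|\xi_t\|^2+\sum_{s<t}\xi_t^\top H_s\xi_t\le\beta$, then*

$$\sum_t\min\{1,\xi_t^\top H_t\xi_t\}\le2\beta\log\det\Big(I+\sum_tH_t\Big).$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 1.* Put $\Delta_t=r_{a_t}(\theta_t)-r_{a_t}(\theta^\star)$, so that $|\Delta_t|\le1$. On the event of Lemma 2, optimism gives $r_{a_t}(\theta_t)\ge\max_ar_a(\theta^\star)-1/T$. If $\sum_t\Delta_t^2\le U$ on that event, the Cauchy–Schwarz inequality gives

$$R(T)\le3+\sqrt{TU}.\tag{3}$$

It remains to find $U$ in each case.

(a) Set $w_j^2=A/B$ for $j\le k$ and $w_j^2=\rho_k/B$ for $j>k$. Over the indices $j\ge1$ with $b_j\ne0$, define

$$\psi_a=\Big(w_j\sqrt{|b_j|}\;\mathbb E_c\,\phi_{a,c}^{\otimes j}\Big)_j,\qquad \xi_t=\Big(\frac{b_j}{w_j\sqrt{|b_j|}}\big[(\theta_t/S)^{\otimes j}-(\theta^\star/S)^{\otimes j}\big]\Big)_j .$$

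The vector $\psi_a$ is the expected feature of [1], [2], taken after lifting. We have $\langle\psi_a,\xi_t\rangle=r_a(\theta_t)-r_a(\theta^\star)$ and $\|\xi_t\|^2\le4\sum_j|b_j|/w_j^2\le8B$. Hence Lemma 3 applies with $H_t=\psi_{a_t}\psi_{a_t}^\top$ and $\beta=76B$.

The coordinates of $\psi_a$ with $j\le k$ lie in a fixed space of dimension at most $D_k$, and their squared norm is at most $A^2$. The remaining coordinates have squared norm at most $\rho_k^2/B$. Therefore

$$\log\det\Big(I+\sum_tH_t\Big)\le D_k\log(1+A^2T)+T\rho_k^2/B.\tag{4}$$

Eq. (4) uses Fischer's inequality to separate the two blocks, and $\log\det(I+H)\le\operatorname{tr}H$ on the second block. So we may take $U=152\,(BD_k\log(1+A^2T)+T\rho_k^2)$ in (3).

(b) Fix $\theta\in\Theta$ and an action with feature $\phi$, and write $\delta=\langle\phi,\theta-\theta^\star\rangle$. Let $E$ be the event that $|\langle\phi,\theta\rangle|$ and $|\langle\phi,\theta^\star\rangle|$ are both at most $5S$. In $\mathcal B$ this event is certain. In $\mathcal G$, Markov's inequality gives $\mathbb P(E^c)\le2/25$, and so

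$$\mathbb E[\delta^2\mathbf 1_{E^c}]\le\sqrt{\mathbb E\delta^4\;\mathbb P(E^c)}\le\tfrac12\mathbb E\delta^2.$$

Let $H_s=\mathbb E_c\,\phi_{a_s,c}\phi_{a_s,c}^\top\preceq I$ and $\kappa=2/\min_{|u|\le5S}\sigma'(u)^2$. The last display shows that $(\theta-\theta^\star)^\top H_s(\theta-\theta^\star)\le\kappa\,\ell_s(\theta)$. With $\xi_t=\theta_t-\theta^\star$ we also have $\Delta_t^2\le\xi_t^\top H_t\xi_t$. Lemma 3 with $\beta=4S^2+68\kappa B$ gives $U=2\beta d\log(1+T)$.

(c) Let action $a$ have law $N(m_a,\Sigma_a)$. On $\Theta$, the quantity $z_a(\theta)=\langle m_a,\theta\rangle/\sqrt{1+\theta^\top\Sigma_a\theta}$ lies in $[-S,-\gamma]$. With $W_a=m_am_a^\top-z_a(\theta^\star)^2\Sigma_a$,

$$\langle W_a,\theta\theta^\top-\theta^\star\theta^{\star\top}\rangle=(1+\theta^\top\Sigma_a\theta)\big(z_a(\theta)+z_a(\theta^\star)\big)\big(z_a(\theta)-z_a(\theta^\star)\big).$$

By (2), the absolute value of this expression is within constant factors of $|r_a(\theta)-r_a(\theta^\star)|$. Regard $W_a$ as a vector in $\mathbb R^{d^2}$, where its norm is $O(\sqrt d)$. Apply Lemma 3 with $\xi_t=\theta_t\theta_t^\top-\theta^\star\theta^{\star\top}$, with $H_t$ a constant multiple of the outer product of $W_{a_t}$ with itself, and with $\beta=O(B)$. This gives $U=O(Bd^2\log T)$. ∎

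## V. Minimax Lower Bounds

### A. Guarantees

**Theorem 4 (Gaussian-like features).** *Let the link be logistic with any $S>0$, or probit with $S\ge150$. There are positive constants $\alpha,C,d_0$ such that, for $d\ge d_0$, $2\le K\le e^{\alpha d}$ and $T\ge1$,*

$$\alpha\min\{T,\sqrt{KT}\}\le R^\star_{\mathcal G}(T,d,K)\le C\min\{T,\sqrt{KT}\}.\tag{5}$$

*Moreover, $T^\star_{\mathcal G}(\epsilon,d)=e^{\Theta(d)}$ for every fixed $\epsilon\in(0,\alpha)$. For the probit link with $0<S<150$, (5) holds for $2\le K\le\exp(d^\alpha)$.*

*In the probit lower bounds every feature is exactly Gaussian. In the logistic lower bound every feature is a Gaussian vector multiplied by a random sign.*

The lower bound extends to federated learning. If $M$ agents share a menu and draw fresh contexts, one learner with horizon $MT$ can simulate them. Their total regret is therefore $\Omega(\min\{MT,\sqrt{KMT}\})$, however much they communicate.

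**Theorem 5 (bounded features).**

*(a) If $k\ge1$ and $\sigma^{(k)}$ is not identically zero on $(-S,S)$, then $R^\star_{\mathcal B}(T,d)\ge\alpha_k\min\{T,\sqrt{d^kT}\}$ for all $d>2k$, where $\alpha_k>0$. Consequently, a bound $R^\star_{\mathcal B}(T,d)\le\mathrm{poly}(d)\,T^{1-\eta}$ with $\eta>0$ holds if and only if $\sigma$ is a polynomial on $[-S,S]$.*

*For the next two parts, let $\epsilon\to0$ and $d\to\infty$ with $\log\log(1/\epsilon)=o(\log d)$.*

*(b) For the logistic link with $0<S<\pi$,*

$$T^\star_{\mathcal B}(\epsilon,d)=d^{\Theta(\log(1/\epsilon))}.$$

*The lower bound holds for every $S>0$.*

*(c) For the probit link with any $S>0$,*

$$T^\star_{\mathcal B}(\epsilon,d)=d^{(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}.$$

### B. Analysis

Say that a class *contains $K$ needles of height $g_0$ at level $b$* if the following holds. For every $g\in(0,g_0]$ there are a $K$-action menu in the class, parameters $\theta_1,\dots,\theta_K$ of norm at most $S$, and a number $p$ such that

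$$r_j(\theta_i)=p+g\,\mathbf 1\{i=j\}\quad\text{for all }i,j,\qquad b\le p<p+g\le1-b.$$

Such a menu is an unstructured $K$-armed bandit, so the argument of Auer et al. [22] applies.

**Lemma 6.** *If a class contains $K\ge2$ needles of height $g_0$ at level $b$, then its minimax regret with $K$ actions is at least $\min\{g_0T/4,\ \sqrt{bKT}/16\}$.*

By (2), the parameters at which a Gaussian action has probit reward $\Phi(1)$ or $\Phi(-1)$ form the two sheets of the quadric $\langle m,\theta\rangle^2-\theta^\top\Sigma\theta=1$. For each action we want one candidate parameter on the first sheet and all other candidates on the second. The difficulty is that $\Sigma$ must be positive semidefinite and bounded. The next lemma achieves this for exponentially many candidates.

**Lemma 7.** *There is an absolute constant $\alpha_0>0$ with the following property. For all large $d$ there are $N\ge e^{\alpha_0d}$ unit vectors $v_i\in\mathbb R^d$, vectors $m_j$ with $\|m_j\|\le100$, and matrices $0\preceq\Sigma_j\preceq10^4I$ such that*

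$$\frac{\langle m_j,v_i\rangle}{\sqrt{1+v_i^\top\Sigma_jv_i}}=\begin{cases}+1,&i=j,\\-1,&i\ne j.\end{cases}\tag{6}$$

*In addition, $\langle e_0,v_i\rangle=1/\sqrt3$ for all $i$, where $e_0$ is a coordinate vector.*

The covariance can be made as small as we like, at a polynomial cost in dimension.

**Lemma 8.** *For every $\eta>0$ there are $\alpha_\eta,C_\eta>0$ such that, for all large $d$, (6) holds for some $N\ge\exp(d^{\alpha_\eta})$ unit vectors in $\mathbb R^d$, with $\|m_j\|\le C_\eta$ and $0\preceq\Sigma_j\preceq\eta I$.*

A random sign lets the logistic link imitate the probit link exactly, up to a constant factor.

**Lemma 9.** *Let $\sigma$ be logistic, $\tau>0$ and $Z_0\sim N(0,1)$. There is a function $h:\mathbb R\to[-1,1]$ such that, for all $u\in\mathbb R$,*

$$\mathbb E\big[h(\tau Z_0)\,(2\sigma(u+\tau Z_0)-1)\big]=e^{-\pi^2/(2\tau^2)}\big(2\Phi(u/\tau)-1\big).$$

The last lemma supplies needles with bounded features.

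**Lemma 10.** *(a) Under the hypothesis of Theorem 5(a), $\mathcal B$ contains $\lfloor(d-1)/k\rfloor^k$ needles whose height and level are positive and independent of $d$.*

*(b) For all large odd $k$ and all $d\ge2k$, $\mathcal B$ contains $\lfloor d/k\rfloor^k$ needles at level $1/4$. Their height is $e^{-Ck}$ for the logistic link and $k^{-k/2}e^{-Ck}$ for the probit link.*

Lemmas 6–10 are proved in Appendices B–F.

*Proof of Theorem 4.* Take any $K$ of the vectors in Lemma 7 and set $\theta_i=Sv_i$. Let $Z\sim N(0,I_d)$ and $\gamma\in(0,1]$.

For the probit link with $S\ge150$, let the context be $Z$ and put

$$\phi_{j,Z}=\big(\gamma m_j+\Sigma_j^{1/2}Z\big)/S.$$

This menu is in $\mathcal G$ because $100^2+10^4\le150^2$. By (2) and (6), $r_j(\theta_i)$ equals $\Phi(\gamma)$ if $i=j$ and $\Phi(-\gamma)$ otherwise. Varying $\gamma$ gives needles of constant height at level $\Phi(-1)$. For $S<150$, use Lemma 8 with $\eta=S^2/2$ instead, and restrict $\gamma$ to be at most $\min\{1,S/(2C_\eta)\}$.

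For the logistic link, let $\tau=S/150$ and let the context be $c=(Z,Z_0,\chi)$. Here $Z_0\sim N(0,1)$, the sign $\chi\in\{\pm1\}$ satisfies $\mathbb E[\chi\mid Z_0]=\gamma h(\tau Z_0)$, and $(Z_0,\chi)$ is independent of $Z$. Put

$$\phi_{j,c}=\frac{\chi}{150}\big(m_j+\Sigma_j^{1/2}Z+\sqrt3\,Z_0e_0\big).$$

This menu is in $\mathcal G$ because $100^2+10^4+3\le150^2$. Write $X=\langle m_j+\Sigma_j^{1/2}Z,v_i\rangle$. Then $\langle\phi_{j,c},\theta_i\rangle=\chi(\tau X+\tau Z_0)$, and

$$2r_j(\theta_i)-1=\gamma\,\mathbb E\big[h(\tau Z_0)(2\sigma(\tau X+\tau Z_0)-1)\big]\tag{7}$$

$$=\gamma e^{-\pi^2/(2\tau^2)}\,\mathbb E[2\Phi(X)-1]=\pm\gamma e^{-\pi^2/(2\tau^2)}(2\Phi(1)-1),\tag{8}$$

with the positive sign exactly when $i=j$. Eq. (7) holds because $2\sigma-1$ is odd. Eq. (8) uses Lemma 9, followed by (2) and (6). We again obtain needles of constant height at level $\Phi(-1)$.

Lemma 6 now gives the lower bound in (5). The upper bound is the $O(\sqrt{KT})$ guarantee for $K$-armed bandits [8], together with $R(T)\le T$.

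Taking $T=K=\lfloor e^{\alpha d}\rfloor$ in (5) shows that $T^\star_{\mathcal G}(\epsilon,d)>K$ when $\epsilon<\alpha$. For the converse, keep one optimal action for each point of an $(\epsilon/4)$-net of the parameter ball. At most $(1+8S/\epsilon)^d$ actions remain. Since every $r_a$ is 1-Lipschitz, one of them is $(\epsilon/2)$-optimal. Running the algorithm of [8] on them gives $T^\star_{\mathcal G}(\epsilon,d)=O(\epsilon^{-2}(1+8S/\epsilon)^d)$. ∎

*Proof of Theorem 5.* (a) For $d>2k$ we have $\lfloor(d-1)/k\rfloor\ge\max\{2,d/(3k)\}$, so Lemmas 6 and 10(a) give the lower bound.

If $\sigma$ is not a polynomial on $[-S,S]$, this bound holds for every $k$. At $T=d^k$ it contradicts any bound $O(d^qT^{1-\eta})$ once $k\eta>q$ and $d$ is large. If $\sigma$ is a polynomial of degree at most $k$, Theorem 1(a) with $\rho_k=0$ gives regret $O(d^{(k+1)/2}\sqrt T\log T)$.

(b), (c) Write $L=\log(1/\epsilon)$. For the upper bounds, take the least $k$ with $13\rho_k\le\epsilon/2$. By Theorem 1(a), $R(T)\le\epsilon T$ whenever $T/\log^2T\ge CdD_k/\epsilon^2$. Since $D_k\le(d+1)^k$,

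$$\log T^\star_{\mathcal B}\le(1+o(1))\big[(k+1)\log(d+1)+2L\big].$$

For the logistic link, the Taylor series of $\sigma(Su)$ has radius $\pi/S>1$. Thus $\rho_k$ decays geometrically and $k=O(L)$.

For the probit link, the nonconstant even coefficients vanish and $|b_{2j+1}|=S^{2j+1}/(\sqrt{2\pi}\,2^jj!\,(2j+1))$. Thus $\rho_k\le k^{-k/2}e^{O(k)}$ and $k\le(2+o(1))L/\log L$. The term $2L$ is negligible because $\log L=o(\log d)$.

For the lower bounds, take the largest odd $k$ for which the height in Lemma 10(b) exceeds $4\epsilon$. Then $k=\Theta(L)$ for the logistic link and $k=(2+o(1))L/\log L$ for the probit link. At $T=K=\lfloor d/k\rfloor^k$, Lemma 6 gives regret greater than $\epsilon T$. Since $k=d^{o(1)}$, we obtain $\log T^\star_{\mathcal B}\ge(1-o(1))k\log d$. ∎

## VI. Conclusion

Averaging out a hidden context is free for linear rewards and expensive for logistic and probit rewards. The learning horizon becomes exponential in the dimension for Gaussian-like features, and quasi-polynomial for bounded features. Revealing the context after the action removes this cost.

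We have not optimized the constants, and those in Theorem 4 are far from practical. Three cases remain open: the upper bound for bounded logistic menus with $S\ge\pi$, the exact growth in $d$ for Gaussian probit menus with small $S$, and the logistic link with exactly Gaussian features.

## Appendix

### A. Preliminaries

We use three published facts.

**(F1)** For every large $n$ there is a simple $2000$-regular graph on $n$ vertices whose second largest adjacency eigenvalue is at most $100$. This follows from Friedman's theorem [23], since $2\sqrt{1999}<100$.

**(F2)** There is a binary linear code of length $2000$ and minimum distance at least $200$ defined by at most $940$ linear constraints. This is the Gilbert–Varshamov bound [24], since $\sum_{i\le200}\binom{2000}{i}\le2^{2000H_2(0.1)}<2^{940}$, where $H_2$ is the binary entropy.

**(F3)** A polynomial that is strictly positive on $[0,1]$ has nonnegative coefficients in the basis $\binom nl t^l(1-t)^{n-l}$, $0\le l\le n$, for all large $n$. This is Bernstein's theorem; see [25].

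### B. Proofs of Lemmas 2, 3 and 6

*Lemma 2.* Let $X_t(\theta)=(y_t-p_t(\theta))^2-(y_t-p_t(\theta^\star))^2$. Then $|X_t|\le1$. Given $\mathcal F_{t-1}$, its mean is $\ell_t$ and its second moment is at most $4\ell_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes

$$\exp\sum_{s\le t}\Big(\frac{\ell_s}{16}-\frac{X_s}8\Big)\qquad\text{and}\qquad\exp\sum_{s\le t}\Big(\frac{X_s}8-\frac{3\ell_s}{16}\Big)$$

are supermartingales. Apply Ville's inequality at threshold $e^B$, to the first process for all $\theta\in\mathcal N$ and to the second for $\theta^\circ$. With probability at least $1-2/T$, for all $t\le T$ and $\theta\in\mathcal N$,

$$\sum_{s\le t}\ell_s(\theta)\le2\sum_{s\le t}X_s(\theta)+16B,\qquad\sum_{s\le t}X_s(\theta^\circ)\le\frac32\sum_{s\le t}\ell_s(\theta^\circ)+8B\le9B.$$

The last step uses $\ell_s(\theta^\circ)\le T^{-2}$. The first inequality gives $\sum_sX_s(\theta)\ge-8B$. Hence $L_t(\theta^\circ)\le\min_{\mathcal N}L_t+17B$, so $\theta^\circ$ is never excluded. Since $\theta_t\in\Theta_t$, we have $\sum_{s<t}X_s(\theta_t)\le26B$, and therefore $\sum_{s<t}\ell_s(\theta_t)\le68B$. ∎

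*Lemma 3.* Let $V_t=I+\sum_{s\le t}H_s$ and $z_t=\operatorname{tr}(V_{t-1}^{-1}H_t)$. The hypothesis reads $\xi_t^\top V_{t-1}\xi_t\le\beta$, so $\xi_t^\top H_t\xi_t\le\beta z_t$. Also $\det V_t\ge(1+z_t)\det V_{t-1}$. Summing the inequality $\min\{1,\beta z_t\}\le2\beta\log(1+z_t)$ proves the claim. ∎

*Lemma 6.* Take the menu with $g=\min\{g_0,\frac14\sqrt{bK/T}\}$ and fix a learner. Let $\mathbb P_i$ be the law of the interaction under $\theta_i$. Let $\mathbb P_0$ be its law when every reward is Bernoulli$(p)$; this reference law need not come from a parameter. Let $n_i$ count the plays of action $i$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2g^2\,\mathbb E_0n_i/b$. By Pinsker's inequality, $\mathbb E_in_i\le\mathbb E_0n_i+Tg\sqrt{\mathbb E_0n_i/b}$. Averaging over $i$ and using Jensen's inequality,

$$\frac1K\sum_i\mathbb E_in_i\le\frac TK+Tg\sqrt{\frac{T}{bK}}\le\frac{3T}4.$$

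Some $\theta_i$ therefore has regret at least $gT/4$. ∎

### C. Proof of Lemma 7

*The code.* Take a graph from (F1), with adjacency matrix $\Gamma$. For a vertex $w$, let $E_w$ be the set of edges at $w$, in a fixed order. Let $F_w$ be the set of edges that meet $w$ or a neighbor of $w$. A *codeword* is an assignment of bits to the $1000n$ edges whose restriction to every $E_w$ lies in the code of (F2). There are at most $940n$ linear constraints, so there are $N\ge2^{60n}$ codewords. We use the codewords themselves as the indices $i,j$.

*The vectors.* Introduce three blocks of coordinates:

- one coordinate $e_0$;
- a coordinate $e_{w,\omega}$ for each vertex $w$ and each restriction $\omega$ of a codeword to $E_w$;
- a coordinate $e'_{w,\omega}$ for each vertex $w$ and each restriction $\omega$ of a codeword to $F_w$.

Define the unit vector

$$v_i=\frac1{\sqrt3}\Big(e_0+\frac1{\sqrt n}\sum_we_{w,i|E_w}+\frac1{\sqrt n}\sum_we'_{w,i|F_w}\Big).$$

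The number of coordinates is at most $C_0n$ for an absolute constant $C_0$. Taking $n=\lfloor d/C_0\rfloor$ and padding with zeros gives $N\ge e^{\alpha_0d}$.

*The distance identity.* Fix $j$. For a codeword $i$, let

$$z_w=\mathbf 1\{i|E_w\ne j|E_w\},\qquad u=\frac1n\sum_wz_w,\qquad s_w=z_w\big((\Gamma z)_w-200\big).$$

If $z_w=1$, then $i$ and $j$ differ on at least $200$ edges at $w$. The other endpoint $w'$ of each such edge has $z_{w'}=1$. Thus $0\le s_w\le1800$. Also, $s_w$ is determined by $i|F_w$.

Let $P=100I+\frac{1900}{n}\mathbf 1\mathbf 1^\top-\Gamma$. It annihilates $\mathbf 1$, and by (F1) its other eigenvalues lie in $[0,2100]$. Since $z_w^2=z_w$,

$$\frac1nz^\top Pz+\frac1n\sum_ws_w=(100u+1900u^2)-200u=1900u^2-100u.\tag{9}$$

The terms $z^\top\Gamma z/n$ cancel in (9). Its left side is nonnegative. Hence $u=0$ if $i=j$, and $u\ge1/19$ otherwise.

*The mean and the covariance.* Define $G_j:\mathbb R^d\to\mathbb R^n$ by

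$$(G_jv)_w=\sqrt3\,\big(n^{-1/2}\langle e_0,v\rangle-\langle e_{w,j|E_w},v\rangle\big).$$

Then $\|G_j\|\le\sqrt6$ and $G_jv_i=z/\sqrt n$. Let $\Lambda_j$ be the diagonal matrix, supported on the third block, whose entry at $e'_{w,\omega}$ is the value of $s_w$ determined by $\omega$. Then $0\preceq\Lambda_j\preceq1800I$ and $3v_i^\top\Lambda_jv_i=\frac1n\sum_ws_w$. Set

$$m_j=\sqrt3\,e_0-\frac{38}{\sqrt n}G_j^\top\mathbf 1,\qquad\Sigma_j=\frac{19}{25}\big(G_j^\top PG_j+3\Lambda_j\big).$$

We have $\|m_j\|\le\sqrt3+38\sqrt6<100$. The two summands of $\Sigma_j$ are positive semidefinite and act on disjoint sets of coordinates. Therefore $\Sigma_j\succeq0$ and $\|\Sigma_j\|\le\frac{19}{25}\max\{12600,5400\}<10^4$.

Finally, $\langle m_j,v_i\rangle=1-38u$, and (9) gives

$$1+v_i^\top\Sigma_jv_i=1+\frac{19}{25}(1900u^2-100u)=(1-38u)^2.$$

The number $1-38u$ equals $1$ when $i=j$ and is at most $-1$ otherwise. This proves (6). ∎

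### D. Proof of Lemma 8

Let $\lambda=10^4$. Approximate $\sqrt{(1+\eta/2)/(1+t)}$ uniformly on $[0,\lambda]$ by a polynomial $p$, closely enough that on this interval $p>0$ and

$$0<q(t):=(1+t)p(t)^2-1<\eta.$$

Apply (F3), after rescaling, to $q$ and to $\eta-q$. For some $n\ge2\deg p+1$ depending only on $\eta$,

$$q(t)=\sum_{l=0}^n\beta_l\binom nl(t/\lambda)^l(1-t/\lambda)^{n-l},\qquad0\le\beta_l\le\eta.$$

Take $v_i,m_j,\Sigma_j$ from Lemma 7 in dimension $\lfloor d^{1/n}\rfloor$, and set $v_i'=v_i^{\otimes n}$. Write $x=\langle m_j,v_i\rangle$ and $Q=v_i^\top\Sigma_jv_i=x^2-1$.

For $J\subseteq[n]$, let $\Pi_J$ be the tensor product with factor $\Sigma_j/\lambda$ in the positions of $J$ and factor $I-\Sigma_j/\lambda$ elsewhere. These matrices are positive semidefinite and sum to the identity. Thus $\Sigma_j'=\sum_J\beta_{|J|}\Pi_J$ satisfies $0\preceq\Sigma_j'\preceq\eta I$ and $v_i'^\top\Sigma_j'v_i'=q(Q)$.

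Expand the polynomial $t\,p(t^2-1)=\sum_{l\le n}\gamma_lt^l$, and put

$$m_j'=\sum_l\gamma_l\,m_j^{\otimes l}\otimes(\sqrt3e_0)^{\otimes(n-l)}.$$

Its norm is bounded in terms of $\eta$ alone, and

$$\langle m_j',v_i'\rangle=x\,p(Q)=\operatorname{sign}(x)\sqrt{1+q(Q)}.$$

So (6) holds for the new system, whose dimension is at most $d$. Its size is at least $\exp(\alpha_0\lfloor d^{1/n}\rfloor)$, which exceeds $\exp(d^{1/(2n)})$ for large $d$. ∎

### E. Proof of Lemma 9

Let $f_\tau$ be the density of $N(0,\tau^2)$, and define

$$h(s)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{(y^2-\pi^2)/(2\tau^2)}\cos(sy/\tau^2)\,dy.$$

This function is even and satisfies $|h|\le1$. The Fourier transform of $f_\tau(s)\cos(sy/\tau^2)$ at frequency $w$ is $e^{-\tau^2w^2/2-y^2/(2\tau^2)}\cosh(wy)$. Integrating over $y$ shows that $hf_\tau$ has transform

$$e^{-\pi^2/(2\tau^2)}\,e^{-\tau^2w^2/2}\,\frac{\sinh(\pi w)}{\pi w}.$$

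The logistic density $\sigma'$ has transform $\pi w/\sinh(\pi w)$. Hence $\sigma'*(hf_\tau)=e^{-\pi^2/(2\tau^2)}f_\tau$. Since $hf_\tau$ is even, the two sides of the claimed identity have the same derivative in $u$. Both vanish at $u=0$. ∎

### F. Proof of Lemma 10

In both parts, actions $a$ and parameters $i$ range over $[q]^k$. The vectors $e_0$ and $e_{l,x}$, for $l\in[k]$ and $x\in[q]$, are orthonormal. The context is a sign vector $c\in\{\pm1\}^k$. Let $I=\{l:a_l=i_l\}$ and $\chi_J(c)=\prod_{l\in J}c_l$.

(a) Let $q=\lfloor(d-1)/k\rfloor$. Choose a subinterval of $(-S,S)$ on which $\sigma^{(k)}$ does not vanish. By Rolle's theorem, each lower derivative has finitely many zeros there. So there is $u_0\in(-S,S)$ with $\sigma^{(j)}(u_0)\ne0$ for all $j\in[k]$. In particular, $0<\sigma(u_0)<1$.

Choose $\nu\in(0,1)$ with $|u_0|<S\sqrt{1-\nu}$. For $\delta>0$, set

$$\theta_i=S\sqrt{1-\nu}\,e_0+S\sqrt{\nu/k}\sum_le_{l,i_l},\qquad\phi_{a,c}=\frac{u_0\,e_0}{S\sqrt{1-\nu}}+\frac{\delta}{S\sqrt{\nu/k}}\sum_lc_le_{l,a_l}.$$

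Then $\|\theta_i\|=S$, and $\|\phi_{a,c}\|\le1$ for small $\delta$. The inner product is $u_0+\delta\sum_{l\in I}c_l$. Define $U_\emptyset=1$ and, for nonempty $J\subseteq[k]$,

$$U_J(c)=\frac{1}{\delta^{|J|}\sigma^{(|J|)}(u_0)}\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\sigma\Big(u_0+\delta\sum_{l\in J'}c_l\Big).$$

These are normalized mixed differences, so $U_J\to\chi_J$ as $\delta\to0$. For $|t|\le1/2$, consider the square linear system in the weights $\mu(c)$:

$$\sum_c\mu(c)U_J(c)=\mathbf 1\{J=\emptyset\}+t\,\mathbf 1\{J=[k]\},\qquad J\subseteq[k].$$

The limiting system is invertible, and its solution $2^{-k}(1+t\chi_{[k]})$ is at least $2^{-k-1}$ everywhere. By continuity there is a $\delta>0$, independent of $d$, for which the solution is a probability distribution for all $|t|\le1/2$. Möbius inversion gives

$$r_a(\theta_i)=\sigma(u_0)+\sum_{\emptyset\ne J\subseteq I}\delta^{|J|}\sigma^{(|J|)}(u_0)\,\mathbb E_\mu U_J=\sigma(u_0)+t\,\delta^k\sigma^{(k)}(u_0)\,\mathbf 1\{a=i\}.$$

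Small values of $t$ with the sign of $\sigma^{(k)}(u_0)$ give the required needles.

(b) Let $q=\lfloor d/k\rfloor$; the vector $e_0$ is not used. For $|t|\le1/2$, set

$$\theta_i=\frac S{\sqrt k}\sum_le_{l,i_l},\qquad\phi_{a,c}=\frac1{\sqrt k}\sum_lc_le_{l,a_l},\qquad\mu(c)=2^{-k}\big(1+t\chi_{[k]}(c)\big).$$

If $a\ne i$, the signs $(c_l)_{l\in I}$ are uniform. Since $2\sigma-1$ is odd, $r_a(\theta_i)=1/2$.

For $a=i$, Fourier inversion gives $2\sigma(u)-1=\int_0^\infty\sin(wu)\,f(w)\,dw$. Here $f(w)=2/\sinh(\pi w)$ for the logistic link, and $f(w)=2e^{-w^2/2}/(\pi w)$ for the probit link. For uniform signs and odd $k$,

$$\mathbb E\Big[\chi_{[k]}(c)\sin\Big(x\sum_lc_l\Big)\Big]=(-1)^{(k-1)/2}\sin^kx.$$

Therefore

$$r_i(\theta_i)=\frac12+(-1)^{(k-1)/2}\,\frac t2\,\gamma_k,\qquad\gamma_k=\int_0^\infty\sin^k(Sw/k)\,f(w)\,dw.$$

We have $|\gamma_k|\le1$ because $|2\sigma-1|\le1$. This gives needles of height $|\gamma_k|/4$ at level $1/4$.

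It remains to bound $\gamma_k$ from below. Let $P=\pi k/S$. The function $f$ is positive and decreasing, and for large $k$ it satisfies $f(w+P)\le f(w)/2$ for all $w>0$. The integrals over successive intervals of length $P$ thus alternate in sign and at least halve in size. Hence $\gamma_k$ is at least half of the first one.

Suppose $W>0$ and $W+1\le P/2$. Restricting the first integral to $[W,W+1]$ and using $\sin x\ge2x/\pi$ on $[0,\pi/2]$ gives

$$\gamma_k\ge\frac12\Big(\frac{2SW}{\pi k}\Big)^kf(W+1).$$

For the logistic link, $W=k/S$ gives $\gamma_k\ge e^{-O(k)}$. For the probit link, $W=\sqrt k$ gives $\gamma_k\ge k^{-k/2}e^{-O(k)}$. Both choices satisfy $W+1\le P/2$ for large $k$. ∎
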